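# Robust Global Optimization on Flat Tori: A Spectral Obstruction to Hybrid Dynamics with Few Modes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hybrid switching gives global convergence on compact manifolds with a positive margin of robustness. We study how large this margin can be. We consider algorithms with $N$ modes and speed at most $U$, whose jumps change only the mode, under adversarial errors in the readings and velocities of their continuous states. For large $n$, there is a flat $n$-torus of injectivity radius one on which, for $N\ge3$ and $U\ge n^2$, the best margin has order
$$\min\Big\{1,\ \frac{\ln N}{n}+\sqrt{\frac{\ln U}{n}}\Big\}.$$
A margin independent of $n$ therefore requires exponentially many modes or exponential speed. The impossibility result allows known costs, arbitrary dithers, and auxiliary states of any finite dimension. The matching constructions use knowledge of the minimizer. For costs with a deep round well, the first term is attained by the synergistic diffeomorphisms of Ochoa and Poveda. On the square torus, by contrast, two modes and bounded speed give a margin independent of $n$.

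## I. Introduction

We consider dynamical systems that solve
$$\min\ \phi(z),\qquad z\in M,\tag{1}$$
from every initial condition, where $M$ is a closed Riemannian manifold and $\phi$ is a smooth cost with a unique minimizer $z^*$. Our question is how much disturbance such a system can withstand when $n=\dim M$ is large.

Continuous feedback cannot globally stabilize $z^*$ [2], and discontinuous feedback cannot do so robustly [3]. Ochoa and Poveda [1] address this obstruction by composing $\phi$ with $N$ diffeomorphisms and switching, with hysteresis, between the resulting gradient flows or their zeroth-order approximations. They deduce from the theory in [4] that sufficiently small disturbances are tolerated. That argument does not estimate the admissible size.

Later results suggest that little switching is needed. Montgomery and Sanfelice [5] robustly stabilize a known point of any compact connected manifold with two modes. Synergistic designs have also been extended to unknown control directions [6], and a stability theory for hybrid systems on manifolds is developed in [7]. Among lower bounds, Baryshnikov [8] bounds the topological complexity of the discontinuity set of a feedback. Exponential bounds are known for the number of colors met by a small ball in a coloring of the cube that separates opposite faces [9]. These concern a single decision, whereas a hybrid algorithm can move and measure again as often as it likes. We know of no earlier bound forcing the number of modes to grow with the dimension at a prescribed margin.

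Our main contribution is such a bound, caused by the spectral gap of $M$. On suitable flat tori, an algorithm whose jumps change only the mode can tolerate disturbances of size $d$ only if it has $\exp(\Omega(nd))$ modes or speed $\Omega(d)\exp(\Omega(nd^2))$. Otherwise all but an exponentially small fraction of initial positions can be kept away from $z^*$ forever. This applies to both algorithms of [1]. Two model-based constructions show that both exponents have the right order. A third gives a dimension-independent margin with two modes on the square torus, which has the same topology, curvature, and injectivity radius.

Several ingredients come from other fields. Our tori are those used by Khot and Naor [10] to obstruct embeddings into Hilbert space. Gaussian smoothing on tori and the scale $\sqrt{\ln n/n}$ are familiar from lattice problems [11], [12]. We also use the concentration argument of Gromov and Milman [13] and the extremal-shift method of Krasovskii and Subbotin [14]. The new step is a disturbance that makes the whole mode sequence independent of the initial position, for all time.

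Section II fixes the model, Section III states the results, and Section IV proves them. Section V lists open questions.

## II. Preliminaries

### A. Notation

The Euclidean norm is $|\cdot|$ and the closed unit ball is $\mathbb B$. For $A\subset M$, we write $A^s$ for the closed $s$-neighborhood of $A$. The constants $c_0,c_1,\dots$ and those in $O,\Omega,\Theta$ are positive and absolute.

### B. Flat Tori

Let $M=\mathbb R^n/\Lambda$, where $\Lambda$ is a lattice with dual $\Lambda^*$. We denote by $[x]$ and $[A]$ the images in $M$ of a point and a subset of $\mathbb R^n$. The normalized volume of $M$ is $\mu$ and its diameter is $\Delta$.

**Standing Assumption 2.1.** We have $n\ge2$, and the shortest nonzero vector of $\Lambda$ has length $2$. The number $\lambda\in(0,n]$ satisfies $\lambda\le2\pi|k|$ for all $k\in\Lambda^*\setminus\{0\}$.

Thus the injectivity radius is one and the spectral gap is at least $\lambda^2$. Fourier expansion gives, for Lipschitz $f$,
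$$\lambda^2\operatorname{Var}_\mu f\le\int|\nabla f|^2\,d\mu.\tag{2}$$

The Conway–Thompson theorem [15, Ch. II, Thm. 9.5] provides self-dual lattices in $\mathbb R^n$ whose minimal length $a$ satisfies $a^2\ge(1-o(1))\,n/(2\pi\mathrm e)$. Scale such a lattice by $2/a$ and call the quotient $M_n$. Its shortest nonzero dual vector has length $a^2/2$. By Banaszczyk's theorem [16], the product of this length and the diameter is at most $n/2$. Hence, for large $n$,
$$M_n\text{ satisfies Assumption 2.1 with }\lambda=n/6,\quad\text{and}\quad\Delta\le6\pi.\tag{3}$$

### C. Hybrid Dynamical Systems and Robustness Notions

An algorithm has a continuous state $x=(z,\xi)\in M\times\mathbb R^\ell$, with $\ell\ge0$ arbitrary, and a mode $q$ in a finite set $\mathcal Q$. Under a reading error $e$ and a velocity error $w$, it evolves by
$$\begin{aligned}
(t,x+e,q)\in C:&\qquad \dot x=F(t,x+e,q)+w,\quad \dot q=0,\\
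(t,x+e,q)\in D:&\qquad x^+=x,\quad q^+\in G(t,x+e,q).
\end{aligned}\tag{4}$$
Solutions are hybrid arcs [4], with flow conditions imposed for almost all $t$. We suppress the jump index and call $\hat x=x+e$ the *reading*. The data may depend on $\phi$ and $z^*$ in any way.

**Definition 2.1.** System (4) is an *$(N,U)$-algorithm* if:

1. $|\mathcal Q|\le N$, the map $F$ is Borel, and $|F|\le U$ on $C$.
2. For every constant reading, initial time, and initial mode, the dynamics of $q$ have a solution for all later times, with finitely many jumps in bounded intervals.

**Definition 2.2.** An algorithm *tolerates* $d$ if every solution that starts at $t=0$ with $|e|,|w|\le d$ has finitely many jumps in bounded intervals and, when defined for all $t\ge0$, satisfies $\operatorname{dist}(z(t),z^*)\le1/2$ for all large $t$.

## III. Main Results

### A. Description of the Synergistic Algorithms

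We first recall the construction in [1]. Suppose $\phi$ has finitely many critical values, and let $\gamma$ lie strictly between the two smallest. Let $\{S_q\}_{q\in\mathcal Q}$ be diffeomorphisms of $M$ that fix $\{\phi<\gamma\}$ pointwise. Put
$$\tilde\phi_q=\phi\circ S_q,\qquad m=\min_q\tilde\phi_q.$$
The family is *synergistic with gap $\delta>0$* if $\tilde\phi_q-m>\delta$ at each critical point of $\tilde\phi_q$ other than $z^*$.

With disturbances $d_1,\dots,d_6$ acting on $z$, the first-order dynamics $\mathcal H_1$ are
$$\begin{aligned}
(\tilde\phi_q-m)(z+d_1)\le\delta:&\quad \dot z=-\nabla\tilde\phi_q(z+d_2)+d_3,\\
(\tilde\phi_q-m)(z+d_4)\ge\delta:&\quad z^+=z+d_5+d_6,\quad q^+\in\arg\min_p\tilde\phi_p(z+d_5).
\end{aligned}\tag{5}$$
The choice $d_1=d_2=d_4=d_5=-d_6=e$, $d_3=w$ gives a system of the form (4). Under a constant reading it can flow after at most one jump. It is therefore a $(|\mathcal Q|,U)$-algorithm whenever $U$ bounds $|\nabla\tilde\phi_q|$ on the flow set.

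The zeroth-order dynamics $\mathcal H_0$ replace the gradient by
$$\frac{2}{\varepsilon_a}\,\tilde\phi_q\big(z+\varepsilon_a\hat\chi(t)\big)\,\hat\chi(t),$$
where $\hat\chi(t)\in[-1,1]^n$ is the dither. This gives a $(|\mathcal Q|,U)$-algorithm with $U=2\sqrt n\max|\phi|/\varepsilon_a$, whatever the dither frequencies.

### B. The Spectral Obstruction

**Theorem 3.1.** Let $0<d\le1/4$ and $N,U\ge1$ satisfy
$$N\le2^{\lambda d/5-4},\qquad U\le\frac d{100}\exp\Big(\frac{\lambda^2d^2}{200\,n}\Big).\tag{6}$$
Fix an $(N,U)$-algorithm, a point $z^*$, and initial values $\xi_0,q_0$. There is a closed set $Z\subset M$ with
$$\mu(Z)\ge1-2^{-\lambda d/10}$$
such that, for every $z_0\in Z$, some solution from $(z_0,\xi_0,q_0)$ with $|e|,|w|\le d$ exists for all $t\ge0$ and satisfies $\operatorname{dist}(z(t),z^*)>1/2$ throughout.

On $M_n$, an algorithm that tolerates $d$ must thus have
$$N>2^{nd/30-4}\qquad\text{or}\qquad U>\frac d{100}\exp\Big(\frac{nd^2}{7200}\Big).\tag{7}$$

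**Remark 3.1.** The dimension of $\xi$ does not appear in (6), so filters and momentum states do not help unless they are fast. The theorem does not cover auxiliary states that are free of disturbances, or jumps that copy a reading into a continuous state. The constants are not optimized, and (6) holds only in very high dimension.

### C. Synthesis of Matching Algorithms

We say that $\phi$ has a *deep round well* at $z^*=[0]$ if it has finitely many critical values and there is a smooth function $\Phi$ such that:

- $\phi([x])=\Phi(|x|)$ for $|x|\le3/4$, and $\phi\ge\Phi(3/4)$ elsewhere;
- $\Phi(s)=s^2/2$ for $s\le1/2$, $\Phi'>0$ on $(0,3/4]$, and $\Phi(3/4)>24\Delta^2$.

Such costs exist on every $M$: extend the radial function to a Morse function with larger values outside the ball.

**Theorem 3.2.** Let $0<d\le1/200$, and let $\phi$ have a deep round well. There is a synergistic family, with $\gamma=d^2/2$ and $\delta=12\Delta^2$, such that
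$$|\mathcal Q|\le1+n\ln(1/d)\exp(60nd),$$
and $|\nabla\tilde\phi_q|\le c_0\Delta^2/d$ on the flow set. Every solution of (5) with all $|d_i|\le d$ jumps at most once and satisfies $\operatorname{dist}(z(t),z^*)\le3d$ for $t\ge2\ln(2\Delta/d)$.

Speed can replace modes, at the rate allowed by (7).

**Theorem 3.3.** For $0<d\le1/200$ and a given $z^*$, there is a $(3,U)$-algorithm that tolerates $d$, with
$$U\le\Delta+c_1\,n\ln(\Delta/d)\exp(4096\,nd^2).$$

This algorithm is time-periodic, has discontinuous data, and uses a very large auxiliary state. Its purpose is to show that the second alternative in (7) cannot be removed.

### D. Robustness Corollary: The Optimal Margin

Let $d^*(N,U)$ be the supremum of the numbers $d\in(0,1/4]$ tolerated by some $(N,U)$-algorithm on $M_n$.

**Corollary 3.4.** The following hold for all sufficiently large $n$.

(a) For $N\ge3$ and $U\ge n^2$,
$$d^*(N,U)=\Theta\Big(\min\Big\{1,\ \frac{\ln N}n+\sqrt{\frac{\ln U}n}\Big\}\Big).$$

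(b) Let $c_2\sqrt{\ln n/n}\le d\le1/200$, and let $\phi$ have a deep round well on $M_n$. The least size of a synergistic family for which $\mathcal H_1$ has speed at most $n^2$ and tolerates $d$ is $\exp(\Theta(nd))$. Here $\gamma$ and $\delta$ may be chosen freely.

In particular, at speed $U=n^2$, raising the number of modes from $3$ to $\exp(\sqrt{n\ln n})$ improves the best margin by at most a constant factor.

### E. Comparison with the Square Torus

**Proposition 3.5.** On $\mathbb R^n/(2\mathbb Z)^n$ there are a Morse cost and a synergistic family of two diffeomorphisms with $|\nabla\tilde\phi_q|\le c_3$ and the following property. For $0<d\le c_4$, every solution of (5) with all $|d_i|\le d$ has finitely many jumps and, when defined for all $t\ge0$, eventually remains within $c_5d$ of $z^*$.

The square torus is diffeomorphic to $M_n$ and is also flat with injectivity radius one. Its spectral gap is $\pi^2$, while that of $M_n$ is at least $n^2/36$.

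## IV. Analysis and Proofs of Main Results

### A. Proof of Theorem 3.1

Put
$$r=\frac d5,\qquad\kappa=\exp\Big(-\frac{\lambda^2r^2}{8n}\Big).$$
Then (6) becomes
$$1/N\ge2^{4-\lambda r},\qquad100\kappa\le d/U.\tag{8}$$
In particular $\kappa\le1/100$. Since $\lambda r\le n/20$, we also have
$$\ln(1/\kappa)\le\lambda r/160,\qquad\text{and hence}\qquad\lambda r\ge700.\tag{9}$$

We need two lemmas. The first is the argument of [13].

**Lemma 4.1.** Let $A\subset M$ be closed with $a=\mu(A)>0$, and let $s>0$. Then
$$1-\mu(A^s)\le\frac{1-a}{1+\lambda^2s^2a},\qquad\mu\{z:\operatorname{dist}(z,A)\ge s\}\le\frac{2^{1-\lambda s}}a.$$

**Proof:** Write $a_s=\mu(A^s)$ and $f=\min\{1,\operatorname{dist}(\cdot,A)/s\}$. Then $\operatorname{Var}f\ge a(1-a_s)$ and $\int|\nabla f|^2d\mu\le(a_s-a)/s^2$. By (2),
$$a_s-a\ge\lambda^2s^2a(1-a_s).$$
This is the first claim. It can also be written as
$$\frac{1-a_s}{a_s}\le\frac1{1+\lambda^2s^2}\cdot\frac{1-a}a.$$
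Applying this $\lfloor\lambda s\rfloor$ times with radius $1/\lambda$ gives $1-a_s\le2^{1-\lambda s}/a$. The second claim follows by using radii that increase to $s$. ∎

The second lemma finds one velocity that can be approximately enforced from nearly every position, using only readings in a prescribed set.

**Lemma 4.2.** Let $Y\subset M$ satisfy $\mu(\overline Y)\ge2^{4-\lambda r}$, and let $X:Y\to\mathbb R^{n+\ell}$ be any map with $|X|\le1$. There are a vector $v$ with $|v|\le1$ and a closed set $\Gamma$ with $\mu(M\setminus\Gamma)\le4\cdot2^{-\lambda r}$ that have the following property. For every $z\in\Gamma$ and $E\in\mathbb R^{n+\ell}$, some $y\in Y$ satisfies
$$\operatorname{dist}(y,z)\le3r,\qquad\langle X(y)-v,E\rangle\le25\kappa|E|.$$

**Proof:** Let $O=\{z:\operatorname{dist}(z,Y)<r\}$. Lemma 4.1 gives $\mu(M\setminus O)\le1/8$. Fix a dense sequence in $Y$, and for $z\in O$ let $p(z)$ be its first term at distance less than $r$ from $z$. Then $X\circ p$ is measurable. Let $v$ be its mean over $O$, and set $f=X\circ p-v$ on $O$ and $f=0$ elsewhere. Thus $\int f\,d\mu=0$ and $|f|\le2$.

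Let $g$ be a centered Gaussian vector with covariance $r^2I/(4n)$, and define $Pf(z)=\mathbb Ef(z+g)$. The operator $P$ multiplies the Fourier coefficient at $k\in\Lambda^*$ by $\exp(-(2\pi|k|)^2r^2/(8n))$. Parseval's identity, summed over components, gives
$$\|Pf\|_{L^2(\mu)}\le2\kappa.$$
The Chernoff bound for the chi-square distribution gives
$$\tau:=\mathbb P(|g|>r)\le(4\mathrm e^{-3})^{n/2}\le\mathrm e^{-n/2}\le\kappa.$$

Consider the closed set
$$\Gamma'=\{z:\ |Pf(z)|\le4\kappa,\ \ P\mathbf 1_O(z)\ge1/2\}.$$
By Markov's inequality, each of the two conditions fails on a set of measure at most $1/4$. Hence $\mu(\Gamma')\ge1/2$.

Let $z\in\Gamma'$ and $|E|=1$. Suppose that $\langle X(y)-v,E\rangle>25\kappa$ for every $y\in Y$ within distance $2r$ of $z$. Splitting the expectation according to whether $|g|\le r$, we obtain
$$4\kappa\ge\langle Pf(z),E\rangle\ge25\kappa\Big(\frac12-\tau\Big)-2\tau>10\kappa,$$
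a contradiction. So the required $y$ exists within distance $2r$ of $z$. The same follows for every $E$ by scaling.

Finally, take $\Gamma=(\Gamma')^r$. Lemma 4.1 gives the bound on its complement. ∎

**Proof of Theorem 3.1:** Set
$$h=\frac{rd}{8U^2},\qquad\rho=\frac{hd}2,\qquad t_k=kh.$$
The disturbance will hold the reading constant on each interval $[t_k,t_{k+1})$.

*Step 1: A mode sequence that does not depend on the position.* We define $(\xi_k,q_k)$ recursively from $(\xi_0,q_0)$. For each $y\in M$, use Definition 2.1 to fix an evolution of the mode on $[t_k,t_{k+1}]$, starting from $q_k$, under the constant reading $(y,\xi_k)$. Write the integral of $F$ along it as $hUX_k(y)$. Then $|X_k|\le1$.

The final mode of this evolution partitions $M$ into at most $N$ sets. One of them, $Y_k$, has a closure of measure at least $1/N$. Let $q_{k+1}$ be the corresponding mode. By (8), Lemma 4.2 applies to $Y_k$ and $X_k$. It gives a vector $v_k=(v_k^z,v_k^\xi)$ and a set $\Gamma_k$. Put
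$$\xi_{k+1}=\xi_k+hUv_k^\xi.$$

Now remove from $\Gamma_k$ the open ball of radius $3/4$ about $z^*$. Since the open unit ball embeds in $M$, the removed set has measure at most $(3/4)^n\le2^{-\lambda r}$. The resulting closed set, still called $\Gamma_k$, satisfies
$$\mu(M\setminus\Gamma_k)\le\beta:=5\cdot2^{-\lambda r}.$$

*Step 2: Reference paths.* Call a sequence $(z_k)$ a *reference path* if, for all $k$,
$$z_k\in\Gamma_k,\qquad z_{k+1}=z_k+hUv_k^z+b_k\quad\text{with }|b_k|\le\rho.\tag{10}$$
We show that most points start an infinite reference path. Let $\alpha=3\beta/\kappa^4$. By (8) and (9),
$$\lambda\rho=\frac{\lambda r}{16}\Big(\frac dU\Big)^2\ge\kappa^2,\qquad\alpha\le15\cdot2^{-\lambda r}\mathrm e^{\lambda r/40}\le2^{-\lambda r/2}\le\frac12.$$

For a horizon $J$, define closed sets by backward recursion:
$$Z_J^J=\Gamma_J,\qquad Z_k^J=\Gamma_k\cap\big((Z_{k+1}^J)^\rho-hUv_k^z\big).$$
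We claim that each has a complement of measure at most $\alpha$. This holds for $k=J$. If it holds for $k+1$, Lemma 4.1 gives
$$1-\mu(Z_k^J)\le\beta+\frac{\alpha}{1+\kappa^4/2}\le\beta+\alpha\Big(1-\frac{\kappa^4}3\Big)=\alpha.$$

The sets $Z_0^J$ decrease with $J$, so $Z=\bigcap_JZ_0^J$ has measure at least $1-\alpha\ge1-2^{-\lambda d/10}$. Each $z_0\in Z$ starts reference paths of every finite length. Since $M$ is compact and conditions (10) are closed, a diagonal argument gives an infinite one.

*Step 3: The disturbance.* Fix an infinite reference path. We construct a solution that reaches each time $t_k$ in mode $q_k$, with
$$x(t_k)=(z_k,\xi_k)+E_k,\qquad|E_k|\le r.\tag{11}$$
This holds for $k=0$ with $E_0=0$. Suppose it holds for $k$. By Lemma 4.2 and (8), there is $y_k\in Y_k$ with
$$\operatorname{dist}(y_k,z_k)\le3r,\qquad\langle X_k(y_k)-v_k,E_k\rangle\le\frac{dr}{4U}.$$
The vector $E'=E_k+hU(X_k(y_k)-v_k)$ then satisfies
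$$|E'|^2\le r^2+\frac{hdr}2+4h^2U^2=r^2+2r\rho\le(r+\rho)^2.$$
Let $E_{k+1}$ be the point of $r\mathbb B$ nearest to $E'$.

On the $k$-th interval, present the reading $(y_k,\xi_k)$, let the mode follow the evolution fixed in Step 1, and apply the constant velocity error
$$w=\frac{E_{k+1}-E'+(b_k,0)}h.$$
Then $|w|\le2\rho/h=d$. The final mode is $q_{k+1}$ because $y_k\in Y_k$, and integration gives (11) for $k+1$.

During this interval, $x(t)$ stays within $r+h(U+d)\le2r$ of $(z_k,\xi_k)$. The reading is therefore produced by an error with $|e|\le5r=d$. Moreover,
$$\operatorname{dist}(z(t),z^*)\ge\frac34-2r>\frac12.$$
Concatenating the intervals completes the proof. ∎

### B. Proof of Theorem 3.2

We first cover $M$ by convex sets that contain the origin and embed with room to spare. The random covering is the argument of Rogers [17].

**Lemma 4.3.** There are at most $1+n\ln(1/d)\exp(60nd)$ compact convex sets $K_q\subset\mathbb R^n$, each with smooth boundary and containing $0$, whose images cover $M$. They can be chosen so that each set $\{x:\operatorname{dist}(x,K_q)<14d\}$ lies in $2\Delta\mathbb B$ and projects injectively to $M$.

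**Proof:** Let $\mathcal V$ be the Voronoi cell of $\Lambda$. It is convex and symmetric, and $\mathbb B\subset\mathcal V\subset\Delta\mathbb B$. Put $\varepsilon=15d$ and $j=\lceil1/\varepsilon\rceil$. The translates of $[\varepsilon\mathcal V]$ by the $j^n$ points of $[\Lambda/j]$ cover $M$.

Choose $s_1,\dots,s_N$ independently and uniformly in $\mathcal V$. A given point lies in none of the sets $[s_q+(1-3\varepsilon)\mathcal V]$ with probability at most $\exp(-N(1-3\varepsilon)^n)$. Hence some choice covers all of $[\Lambda/j]$ when
$$N=1+\lfloor(1-3\varepsilon)^{-n}\,n\ln j\rfloor\le1+n\ln(1/d)\exp(60nd).$$
For that choice, the sets $[s_q+(1-2\varepsilon)\mathcal V]$ cover $M$.

Let $K_q^0=(1-\varepsilon)(s_q+\mathcal V)$. Since $\pm s_q\in\mathcal V$, this set contains both $0$ and $s_q+(1-2\varepsilon)\mathcal V$. Its open $\varepsilon$-neighborhood lies in the interior of $(1-\varepsilon)s_q+\mathcal V$. That interior projects injectively and lies in $2\Delta\mathbb B$. Smooth convex bodies are dense in the Hausdorff metric, so we may choose one with $K_q^0\subset K_q\subset K_q^0+d\,\mathbb B$. ∎

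**Proof of Theorem 3.2:** Here $x$ and $y$ denote points of $\mathbb R^n$.

*Step 1: The diffeomorphisms.* Fix a smooth nondecreasing function $\psi$ with $\psi(s)=0$ for $s\le1$ and $\psi(s)=s$ for $s\ge2$. Put
$$\omega=2\Delta^2,\qquad p_q=\operatorname{dist}(\cdot,K_q),\qquad W_q(x)=\frac{|x|^2}2+\omega\,\psi\Big(\frac{p_q(x)}d\Big).$$
The function $p_q$ is smooth outside $K_q$, so $W_q$ is smooth. Since $p_q$ is convex and vanishes at $0$,
$$\langle\nabla p_q(x),x\rangle\ge p_q(x)\qquad\text{for }x\notin K_q.\tag{12}$$
Thus $W_q$ has positive radial derivative away from $0$. The set $\Omega_q=\{W_q\le12\omega\}$ lies between $\{p_q\le11d\}$ and $\{p_q\le12d\}$, so it embeds in $M$.

Consider the map
$$\sigma_q(x)=\Phi^{-1}(W_q(x))\,\frac x{|x|},\qquad\sigma_q(0)=0.$$
It is the identity on $d\,\mathbb B$. It is an orientation-preserving diffeomorphism from $\Omega_q$ onto the closed ball of radius $\Phi^{-1}(12\omega)<3/4$.

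By the disc theorem [18], any two orientation-preserving smooth embeddings of a closed $n$-ball in a connected oriented $n$-manifold differ by a diffeomorphism of the manifold. Hence there is a diffeomorphism $S_q$ of $M$ with $S_q([x])=[\sigma_q(x)]$ on $\Omega_q$. It fixes $\{\phi<d^2/2\}$ pointwise.

By construction, $\tilde\phi_q([x])=W_q(x)$ on $\Omega_q$, and $\tilde\phi_q>12\omega$ outside $[\Omega_q]$. For $2\le a\le11$, it follows that
$$\tilde\phi_q(z)\le a\omega\ \Longrightarrow\ z\in[\{p_q\le ad\}]\ \Longrightarrow\ \tilde\phi_q(z)\le(a+1)\omega.\tag{13}$$

Since the sets $[K_q]$ cover $M$, we have $0\le m\le\omega$. Every nonminimal critical value of $\phi$ exceeds $12\omega$. The family is therefore synergistic with gap $\delta=6\omega$. On the flow set $\tilde\phi_q\le7\omega$, and so
$$|\nabla\tilde\phi_q|\le2\Delta+\frac\omega d\max\psi'\le c_0\Delta^2/d.$$

*Step 2: Flows.* Drop the index $q$, and suppose $z=[x]$ with $p(x)\le8d$. With $y=x+d_2$, the flow is
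$$\dot x=-y-\nu\,\nabla p(y)+d_3,$$
where $\nu\ge0$ and the middle term is absent unless $p(y)>d$. When it is present, (12) gives $\langle x,\nabla p(y)\rangle\ge p(y)-d>0$. Therefore
$$\langle x,\dot x\rangle\le-|x|^2+2d|x|.\tag{14}$$

The map $p\nabla p$ equals the identity minus the nearest-point projection onto $K_q$, so it is $1$-Lipschitz. If $p(x)>2d$, then $p(y)>0$ and
$$p(y)\langle\nabla p(x),\nabla p(y)\rangle\ge p(x)-d>0.$$
Together with (12), this yields
$$\frac{\mathrm d}{\mathrm dt}\,p(x)\le-p(x)+2d<0\qquad\text{when }2d<p(x)\le8d.\tag{15}$$

*Step 3: Jumps.* If $p_q(x)\le3d$, then (13) gives $\tilde\phi_q(z+d_4)\le5\omega<\delta$, so no jump is possible. By (15), the condition $p_q(x)\le3d$ persists during flows.

At any jump we have $\tilde\phi_{q^+}(z+d_5)\le\omega$. By (13), the new state has a lift with $p_{q^+}\le3d$. Hence there is at most one jump.

Before that jump, the flow condition gives $\tilde\phi_q(z+d_1)\le7\omega$. So $z$ has a continuous lift with $p_q\le8d$, and (14) applies. On each of the at most two flow intervals we thus have $|x|\le2d+2\Delta\mathrm e^{-s}$ after a time $s$.

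At $s=\ln(2\Delta/d)$ this gives $p_q(x)\le|x|\le3d$. Any jump must therefore occur by that time, and the stated bound follows. ∎

### C. Proof of Theorem 3.3

The algorithm averages its readings in a large Euclidean space, and then decodes the average one bit at a time. The embedding is a variant of that of Haviv and Regev [19], with balls in place of Gaussians.

*Step 1: The embedding.* Let $j=\lceil\log_2(\Delta/d)\rceil$ and $L=nj$. The set $\mathcal P=[2^{-j}\Lambda]$ has $2^L$ points, which we label by the words in $\{\pm1\}^L$. Let $c(z)\in\mathcal P$ be nearest to $z$, so that $\operatorname{dist}(z,c(z))\le d$. All ties, including the sign of zero, are resolved by fixed rules.

For $c\in\mathcal P$, let $u_c$ be the indicator of the ball of radius $1/16$ about $c$, normalized in $L^2(\mu)$. These vectors span a finite-dimensional Euclidean space $\mathcal E$. They satisfy
$$\langle u_c,u_{c'}\rangle=0\ \text{ if }\operatorname{dist}(c,c')\ge\tfrac18,\qquad\langle u_c,u_{c'}\rangle\ge\theta\ \text{ if }\operatorname{dist}(c,c')\le4d,\tag{16}$$
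where $\theta=32d\exp(-4096nd^2)$.

To verify the second bound, rescale the balls to radius one and put $a=32d$. Their intersection contains two cylinders with disjoint interiors, each of height $a$ and radius $\sqrt{1-4a^2}$. The volume of the unit $n$-ball is at most twice that of the unit $(n-1)$-ball. The relative volume of the intersection is thus at least
$$a(1-4a^2)^{n/2}\ge a\exp(-4a^2n)=\theta.$$

*Step 2: The algorithm.* Let $\xi=(\eta,b)\in\mathcal E\times\mathbb R^L$ and $\mathcal Q=\{0,1,-1\}$. Set
$$g_1=13Ld/\theta,\qquad g_2=2(g_1+L+1).$$
The algorithm repeats a cycle of four phases, each of length one. Time intervals are closed on the left and open on the right. Components of $F$ that are not listed are zero.

1. *Reset:* $\dot\xi=-g_2\hat\xi/|\hat\xi|$, taken to be zero if $\hat\xi=0$.
2. *Average:* $\dot\eta=g_1u_{c(\hat z)}$.
3. *Decode:* Divide the phase into $L$ equal slots. In the first half of slot $i$, flows require $q\ne0$ and satisfy $\dot b_i=2Lq$. In that half, mode $0$ jumps to the $i$-th letter of a point $c$ that maximizes $\langle\hat\eta,u_c\rangle$ among the points whose first $i-1$ letters are the signs of $\hat b_1,\dots,\hat b_{i-1}$.
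4. *Move:* $\dot z$ is a shortest vector leading from the point labeled $\operatorname{sign}\hat b$ to $z^*$.

Outside the first halves of the slots, flows require $q=0$, and the other two modes jump to $0$. There are no further jumps. This is a $(3,U)$-algorithm with $U=\max\{g_2,\Delta\}$, which satisfies the stated bound. It makes finitely many jumps per cycle.

*Step 3: Convergence.* In the reset phase, $|\xi|$ decreases at rate at least $g_2/2-d$ whenever $|\xi|\ge2d$. Over the other three phases it increases by at most $g_1+L+3d$, which is smaller than $g_2/2-d$. From some cycle on, every reset therefore ends with $|\xi|\le2d$.

Consider such a cycle. Let $z_1$ be the position at the start of its averaging phase, and let $\bar\eta=g_1\int u_{c(\hat z(t))}\,\mathrm dt$ over that phase. During decoding, $|\hat\eta-\bar\eta|\le6d$. Once letter $i$ is written, $\hat b_i$ stays within $6d$ of it until the cycle ends, so it is read correctly.

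Call $\langle\bar\eta,u_c\rangle$ the *score* of $c$. Each point $c(\hat z(t))$ in the integral lies within $3d$ of $z_1$. By (16), the score of $c(z_1)$ is at least $g_1\theta=13Ld$.

Each slot lowers the largest score compatible with the written letters by at most $12d$. The decoded point thus has positive score. By (16), it lies within $1/8+3d$ of $z_1$. The cycle consequently ends with $\operatorname{dist}(z,z^*)\le1/8+6d$.

In each later cycle, $z_1$ is within $1/8+7d$ of $z^*$, so the commanded displacement has length at most $1/4+10d$. The velocity error contributes at most $4d$ per cycle. Throughout these cycles,
$$\operatorname{dist}(z,z^*)\le\frac38+20d<\frac12.\qquad∎$$

### D. Proof of Corollary 3.4

(a) Suppose an $(N,U)$-algorithm tolerates $d$, with $1/n\le d\le1/4$. By (7), either
$$\frac{nd}{30}<\log_2N+4\qquad\text{or}\qquad\frac{nd^2}{7200}<\ln(100nU)\le2\ln U.$$
This proves the upper bound, which is immediate for $d<1/n$.

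For the lower bound, first take $d=\frac1{200}\min\{1,\sqrt{\ln U/n}\}$. By (3), the speed in Theorem 3.3 is $O(n\ln n)\,U^{0.11}$. This is at most $U$ for large $n$, because $U\ge n^2$.

It remains to treat the case $\ln N/n\ge\sqrt{\ln U/n}$, in which $N\ge\exp(\sqrt n)$. Take $d=\frac1{200}\min\{1,\ln N/n\}$. After a translation of $z^*$, Theorem 3.2 gives an algorithm with $O(n\ln n)\,N^{0.3}\le N$ modes and speed $O(\sqrt n)\le U$.

(b) If $c_2$ is large enough, the second alternative in (7) fails for $U=n^2$. Hence $N>2^{nd/30-4}$. Theorem 3.2 gives the matching upper bound, since its speed is $O(1/d)\le n^2$ and $n\ln(1/d)=\exp(O(nd))$ in this range. ∎

### E. Proof of Proposition 3.5

On the circle $\mathbb R/2\mathbb Z$, let $f(s)=1-\cos\pi s$. Let $\sigma_1$ be a diffeomorphism that fixes $[-1/4,1/8]$ pointwise and sends $1/4$ to $1$. Put $\sigma_2(s)=-\sigma_1(-s)$ and $f_q=f\circ\sigma_q$. Throughout, $\{p,q\}=\{1,2\}$.

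Each $f_q$ has exactly two critical points, both nondegenerate. At its maximizer, $f_p=f(1/4)<1/2=f_q/4$. By compactness, there is an absolute constant $A\ge1$ such that, for $|s|\le1$,
$$s^2\le Af_q,\qquad(f_q')^2\le Af_q,\qquad|f_q''|\le A,\qquad f_p\le\tfrac14f_q+A(f_q')^2,\tag{17}$$
and $f_q\le A(f_q')^2$ wherever $f_q\le1$.

Take
$$\phi(z)=\Big(1+\sum_if(z_i)\Big)^{1/2},\qquad\gamma=\sqrt{1+f(1/8)},\qquad\delta=\frac1{20},$$
and let $S_q$ apply $\sigma_q$ to each coordinate. Both maps fix $\{\phi<\gamma\}$ pointwise. With $H_q=\sum_if_q(z_i)$ we have $\tilde\phi_q=\sqrt{1+H_q}$. By (17), both $\tilde\phi_q$ and its gradient are $A$-Lipschitz.

Suppose $H_q\ge1$ and $|\nabla H_q|^2\le H_q/(4A)$. Summing the last inequality in (17) gives $H_p\le H_q/2$. Therefore
$$\tilde\phi_q-\tilde\phi_p\ge\sqrt2-\sqrt{3/2}>2\delta.$$
This applies at every nonminimal critical point, so the family is synergistic. If instead $H_q\le1$, then $|\nabla H_q|^2\ge H_q/A$. Combining the two cases,
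$$\tilde\phi_q-m\le2\delta\quad\Longrightarrow\quad|\nabla\tilde\phi_q|^2\ge\frac{H_q}{16A(1+H_q)}.\tag{18}$$

Now let $8Ad\le\delta$. Each jump of (5) lowers $\tilde\phi_q(z)$ by at least $\delta-4Ad\ge\delta/2$. Flows occur only where (18) applies, and they satisfy
$$\frac{\mathrm d}{\mathrm dt}\tilde\phi_q(z)\le-|\nabla\tilde\phi_q|\big(|\nabla\tilde\phi_q|-(A+1)d\big).$$
For a large absolute constant $c_6$ and a small absolute bound $c_4$ on $d$, the right side is at most $-d^2$ whenever $H_q\ge c_6d^2$.

Reducing $c_4$ if necessary, the function $\max\{\tilde\phi_q,\sqrt{1+c_6d^2}\}$ is nonincreasing during flows and drops by at least $\delta/4$ at each jump. So there are finitely many jumps, and eventually $H_q\le c_6d^2$. By (17), this implies $\operatorname{dist}(z,z^*)\le\sqrt{Ac_6}\,d$. ∎

## V. Conclusions and Outlook

Two modes remove the topological obstruction to robust global convergence, but the size of the margin also depends on the metric. On the tori $M_n$, for large $n$, $N\ge3$, and $U\ge n^2$, we determined the best margin of algorithms of the form (4) up to absolute constants. In particular, the robustness results of [1] cannot be made independent of the dimension with subexponentially many diffeomorphisms and subexponential speed.

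Three questions remain. Our constructions use knowledge of the minimizer, and we have not shown that a model-free algorithm attains the same margins. We have not determined the best margin at speeds below $n^2$. Finally, Theorem 3.1 applies to each realization of a randomized algorithm that meets its hypotheses, but the disturbance then depends on that realization. Stochastic jumps, as proposed in [1], and random dithers, as in [20], may do better against disturbances that cannot anticipate the randomness.
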